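# Recommendations in Feedback: The Long-Run Availability of Items in a Gaussian Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that is retrained on its own output learns nothing about the items it does not show. Dean, Rich and Recht found that trained factor models leave unpopular items unavailable, and suggested that online updates could make this worse. We settle the question for a top-$N$ recommender that refits item factors by Bayes-optimal ridge regression. We assume Gaussian item factors, Gaussian noise of variance $\sigma^2$, known and well-spread user factors, and $m\to\infty$ items in dimension $d\ge\log^5m$. We also assume a *head* of $d(\log m)^{\omega(1)}$ items with at least $d^3$ training ratings each. The popularity of the other items is arbitrary.

One number $\Lambda$, computed from the training counts, determines the outcome with high probability. Every item whose initial factor has squared length below $(2-\varepsilon)\Lambda$ is never recommended and eventually becomes unavailable to all users. Almost every item above $(2+\varepsilon)\Lambda$ is learned exactly. In the long run, $de^{(1+o(1))\Lambda}$ items are available. Thus a catalog that is almost fully available at launch can lose all but a vanishing fraction of its items. With a small head and an equally rated tail, the sharp threshold for avoiding this is $2(1+\sigma^2)\log(m/d)$ training ratings per item.

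## 1 Introduction

A deployed recommender chooses its own training data. The items it shows collect ratings and their representations improve, while the others keep the representations they had at launch. An audit of the launch model therefore describes only the first state of a dynamical system.

Dean, Rich and Recht [7] proposed to audit a model by asking which items it could show to *any* user. For top-1 linear models, these available items are the vertices of the convex hull of the item factors. Their experiments show that unavailable items tend to have few ratings, and that availability grows with the latent dimension. They left two questions open. Does updating the model online deepen the unavailability? And how is availability determined by the training data?

We answer both in a Gaussian model that favors the recommender. The model is correctly specified, the predictions are Bayes-optimal at every refit, and every item is the true favorite of some users. Feedback can still remove nearly the whole catalog. Regularization keeps the factors of rarely rated items short. The factors of recommended items grow, and their hull expands until it encloses items that were never tried.

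**Contributions.** Under the assumptions of Section 2.1, Section 3 identifies the surviving items up to a $1\pm\varepsilon$ window in the length of their launch factors. It also gives their number, with matching upper and lower exponents. The law covers any popularity profile outside the head, any fixed list length, polynomially large retraining batches, and dimensions from polylogarithmic to nearly $m$. Section 4 turns it into an audit that requires one sort. Section 5 exhibits catalogs that are almost fully available at launch and then collapse, and locates the phase transition. All proofs are in Appendix A.

### 1.1 Related Work

Reachability audits have been extended to randomized recommenders [6] and to sets of items [9]. These analyses hold the item factors fixed. Feedback loops have been studied by simulation [5, 13], and through dynamical models of competing user classes [15] and contracting user embeddings [14]. Those works do not determine the long-run set of available items.

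Our recommender is the greedy algorithm for a linear contextual bandit with one parameter per arm. Bastani, Bayati and Khosravi [2] prove that greedy is rate-optimal for two arms with diverse contexts, and bound its success probability from below for more arms. Kannan et al. [11] give each arm its own perturbed context. They show that some warm start is necessary, and that one polynomial in the dimension and the number of arms suffices. Bayati et al. [3] study greedy with many arms, and Slivkins, Xu and Zuo [16] characterize its success or failure for finite reward structures. These results concern regret. We give no regret rates, but determine which arms are dropped and the leading constant of a logarithmic warm-start threshold.

The scale $\sqrt{\log(K/d)}$ for the hull of $K$ Gaussian points is classical [8]. Our proof also uses $\varepsilon$-nets [4, 10], concentration on the sphere [12], and a variant of the potential argument for linear bandits [1]. The main difficulty is that the recommender selects the vertices of its hull adaptively, over an infinite horizon.

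## 2 Problem Setting

There are $m$ items with independent true factors $\theta_i\sim N(0,I_d)$. A user is a unit vector $p\in\mathbb R^d$, known to the system. Let $\mu$ be the uniform probability measure on the unit sphere. User $p$ gives item $i$ the rating $r=\theta_i^\top p+\sigma\xi$, where $\sigma>0$ and $\xi$ is a fresh standard normal variable.

Before launch, item $i$ receives $n_i\ge1$ training ratings. The *popularities* $n_i$ are deterministic, and each training rating comes from an independent user with law $\mu$. Item factors are fitted by ridge regression with parameter $\sigma^2$:

$$
\Sigma_i(t)=\Big(I+\sigma^{-2}\sum pp^\top\Big)^{-1},\qquad q_i(t)=\sigma^{-2}\Sigma_i(t)\sum rp. \tag{1}
$$

The sums run over all ratings of item $i$ collected before period $t$. This is the item step of alternating least squares, and it is also the posterior mean of $\theta_i$. We call $q_i(0)$ the *launch factor*.

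In each period $t=0,1,\dots$, a batch of $B\ge1$ new users is drawn independently from a density $f_t$ with respect to $\mu$. Each user is shown the $N$ items with the largest scores $q_i(t)^\top p$, with ties broken by index, and rates all of them. The density $f_t$ may depend on the users, lists and ratings of earlier periods, so the population can drift or react to recommendations. For a fixed constant $b$, we require $B\le m^b$ and $m^{-b}\le f_t\le m^b$.

**Definition 2.1.** Item $i$ is *available* at time $t$ if, for some unit vector $p$, fewer than $N$ other items score at least $q_i(t)^\top p$.

This is the notion of [7] for users with no seen items. Feedback calls for two long-run notions.

**Definition 2.2.** Item $i$ *survives* if $q_i(t)\to\theta_i$ and there is a nonempty open set of users for whom it ranks first at all large $t$. It is *lost* if it is never recommended and is unavailable at all large $t$.

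### 2.1 Assumptions

We let $m\to\infty$ with $N,\sigma,b$ and $\varepsilon>0$ fixed. "With high probability" (w.h.p.) means with probability tending to one. Logarithms are natural.

**(A1)** The dimension satisfies $(\log m)^5\le d<m$.

**(A2)** A set of $H$ items, the *head*, has $n_i\ge d^3$, and $\log(H/d)/\log\log m\to\infty$.

Under (A1), w.h.p. every item would rank first for some users if the true factors were known (Lemma A.1). All unavailability is therefore due to learning. The head in (A2) may be a vanishing fraction of the catalog.

## 3 Availability under Feedback

### 3.1 The Surviving Catalog

For an item with few ratings, $\|q_i(0)\|^2$ is distributed approximately as $\chi^2_{n_i}/(1+\sigma^2)$. Define $F$ and $\Lambda$ by

$$
F(y)=\sum_{i=1}^m\Pr\big(\chi^2_{n_i}\ge(1+\sigma^2)y\big),\qquad de^{\Lambda}=F(2\Lambda). \tag{2}
$$

Since $F$ is continuous and decreasing with $F(0)=m$, there is a unique solution $\Lambda\in(0,\log(m/d)]$.

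**Result 1.** *Assume (A1) and (A2). With high probability:*

*(a) every item with $\|q_i(0)\|^2<(2-\varepsilon)\Lambda$ is lost;*

*(b) all but an $o(1)$ fraction of the items with $\|q_i(0)\|^2\ge(2+\varepsilon)\Lambda$ survive;*

*(c) at all large $t$, the number of available items lies between $de^{(1-\varepsilon)\Lambda}$ and $de^{(1+\varepsilon)\Lambda}$.*

Equation (2) has a geometric reading. The hull of $K$ well-learned items extends to distance about $\sqrt{2\log(K/d)}$ in a typical direction. Outside this hull, a slightly longer factor attracts superpolynomially more users than a shorter one. Items are therefore tried roughly in order of length. Each success enlarges the hull, and the process stops when the hull overtakes the longest untried factor.

Lost items receive no exposure at any time. The result does not bound how long a surviving item waits to be discovered.

### 3.2 Popularity

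The threshold on length gives a threshold on the training data.

**Result 2.** *Assume (A1) and (A2). Any given item with $n_i\le(2-\varepsilon)(1+\sigma^2)\Lambda$ is lost with probability $1-o(1)$. Any given item with $n_i\ge(2+\varepsilon)(1+\sigma^2)\Lambda$ survives with probability $1-o(1)$.*

The threshold is set by the whole catalog, since collecting more ratings for some items raises $\Lambda$ for all. An unpopular item can still survive if its few ratings happen to be extreme. In the collapsing catalogs of Section 5, almost all survivors are of this kind.

### 3.3 Item Cold-Start

A platform can protect its catalog by collecting random ratings before launch. The following guarantee needs no head.

**Result 3.** *Assume (A1) and $\log(m/d)/\log\log m\to\infty$. If every item has*
$$n_i\ge(2+\varepsilon)(1+\sigma^2)\log(m/d),$$
*then w.h.p. all but $o(m)$ items survive.*

This budget is far below the order $d$ ratings needed to estimate a factor. It only has to place the launch factor outside the eventual hull of the other items, after which greedy recommendations complete the learning. Result 5 shows that the constant 2 is optimal.

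## 4 Model Audit

The threshold can be read from the launch model without the training counts. The statistic resembles the $h$-index of a citation record.

> **Algorithm 1: Long-run availability audit**
>
> 1. Sort the squared lengths $\|q_i(0)\|^2$ as $y_1\ge\dots\ge y_m$.
> 2. Find the largest $k$ with $y_k\ge2\log(k/d)$.
> 3. Return $\widehat\Lambda=\log(k/d)$.

**Result 4.** *Assume (A1) and (A2). Then $\widehat\Lambda/\Lambda\to1$ in probability, and Result 1 holds with $\widehat\Lambda$ in place of $\Lambda$.*

The audit takes time $O(md+m\log m)$. It does not use $N$, the batch size or the densities $f_t$. Within the limits of Section 2, none of these changes the threshold to leading order.

## 5 Demonstration: A Collapse Caused by Feedback

To separate the effect of feedback from that of the initial training, consider a small head and a tail of equally popular items. For $c\ge0$ and $a=1+\sigma^2$, put

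$$
I_c(x)=\begin{cases}0,&2ax\le c,\\[2pt] ax-\dfrac c2-\dfrac c2\log\dfrac{2ax}{c},&2ax>c,\end{cases}
$$

with $I_0(x)=ax$. Let $\alpha(c)\in(0,1]$ be the unique solution of $\alpha+I_c(\alpha)=1$.

**Result 5.** *Assume (A1) and (A2). Suppose every item outside the head has $n$ ratings, where $\log(H/d)=o(n)$ and $n/\log(m/d)\to c<\infty$. With high probability, $(1-o(1))m$ items are available at launch, while the number available at all large times is*

$$d\,(m/d)^{\alpha(c)+o(1)}.$$

*Moreover, $\alpha(c)<1$ exactly when $c<2(1+\sigma^2)$.*

For $\sigma=1$, the formula gives the following exponents.

| $c$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| $\alpha(c)$ | 0.33 | 0.66 | 0.84 | 0.95 | 1 |

Below the threshold, an exact audit at launch reports almost full availability, although the long-run fraction $(d/m)^{1-\alpha(c)+o(1)}$ tends to zero. This fraction grows with the latent dimension, as availability does in the static experiments of [7].

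## 6 Discussion

In this model, the concern raised in [7] is justified. Online updates can turn a shortage of ratings into permanent exclusion, even though every refit is Bayes-optimal. The damage is predictable at launch, and logarithmically many random ratings per item prevent almost all of it.

The results are asymptotic and rely on the Gaussian model, on known user factors and on the ridge parameter $\sigma^2$. The proof of Result 1(a) uses the head to keep every user's top scores away from zero. We have not shown that the general law holds without it. Extensions to discrete ratings, anisotropic factors and simultaneous learning of user factors remain open.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

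[3] M. Bayati, N. Hamidi, R. Johari, K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[5] A. Chaney, B. Stewart, B. Engelhardt. How algorithmic confounding in recommendation systems increases homogeneity and decreases utility. RecSys, 2018.

[6] M. Curmei, S. Dean, B. Recht. Quantifying availability and discovery in recommender systems via stochastic reachability. ICML, 2021.

[7] S. Dean, S. Rich, B. Recht. Recommendations and user agency: the reachability of collaboratively-filtered information. arXiv:1912.10068.

[8] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik*, 1989.

[9] W. Guo, K. Krauth, M. Jordan, N. Garg. The stereotyping problem in collaboratively filtered recommender systems. EAAMO, 2021.

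[10] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[11] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

[12] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[13] M. Mansoury, H. Abdollahpouri, M. Pechenizkiy, B. Mobasher, R. Burke. Feedback loop and bias amplification in recommender systems. CIKM, 2020.

[14] S. Medepalli. Between-user collapse under popularity-biased feedback. arXiv:2608.02548.

[15] S. Shashidhar et al. Stay or stray: a dynamical systems viewpoint of popularity bias. arXiv:2608.10474.

[16] A. Slivkins, Y. Xu, S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

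## Appendix A: Full Results

Assume (A1) throughout, and take $m$ large. Write

$$\ell=\log m,\qquad\eta=1/\ell,\qquad a=1+\sigma^2,\qquad v_i=q_i(0)/\|q_i(0)\|.$$

Let $\mathcal F_t$ be generated by the data observed before period $t$, and $\mathcal N$ by the launch lengths $\|q_i(0)\|$.

### A.1 Preliminaries

We use four standard facts.

**Posterior.** Under any rule that chooses lists from observed data, the likelihood factors over items. Given $\mathcal F_t$, the $\theta_i$ are therefore independent with laws $N(q_i(t),\Sigma_i(t))$. If we also condition on the true factors of a fixed set of items, this remains true for the other items.

**Rotation invariance.** The pairs consisting of a true factor and its training data are independent across items, and each has a rotation-invariant law. Given $\mathcal N$, the pairs remain independent and each $v_i$ is uniform. The directions $\theta_i/\|\theta_i\|$ are independent and uniform given $\mathcal N$ and all lengths $\|\theta_j\|$.

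**The sphere** [12]. For a unit vector $x$, the cap $\{v:x^\top v\ge s/\sqrt d\}$ has measure at most $e^{-s^2/2}$. Its measure is $e^{-(1+o(1))s^2/2}$ if $s\to\infty$ and $s=o(\sqrt d)$. Also,

$$
\mu(A)\ge1/m\ \Longrightarrow\ \text{all but }m^{-3}\text{ of the sphere is within }O\big(\sqrt{\ell/d}\big)=O(\ell^{-2})\text{ of }A. \tag{3}
$$

**Doob's inequality.** For $Y\ge0$ and any filtration, $\Pr(\sup_t\mathbb E[Y\mid\mathcal G_t]\ge y)\le\mathbb EY/y$.

Call item $i$ *settled* at time $t$ if $\Sigma_i(t)\preceq d^{-3/2}I$. A settled item stays settled. For a set $S$ of at least $N$ items, let $g_S(p)$ be the $N$th largest value of $\theta_j^\top p$ over $j\in S$.

Under (A2), put $\rho=\sqrt{\log(H/d)}$. The head contributes at least $H/2$ to $F(2\ell)\le F(2\Lambda)$, so

$$\Lambda\ge\rho^2-\log2,\qquad\rho^2/\log\ell\to\infty. \tag{4}$$

**Lemma A.1.** *Under any rule that chooses lists from observed data, w.h.p. the following hold for all $t$ and all $i\ne j$.*

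*(i) $\big|\|\theta_i\|^2/d-1\big|\le\eta$ and $\|q_i(t)\|\le2\sqrt d$.*

*(ii) If $i$ is settled, then $\|q_i(t)-\theta_i\|\le\eta$.*

*(iii) Both $q_j(t)^\top\theta_i$ and $\theta_j^\top\theta_i$ are at most $3\sqrt\ell\,\|\theta_i\|$.*

*(iv) Under (A2), the head is settled at launch, and $g_S(p)\ge\rho\|p\|$ for all $p$ and all $S$ containing the head.*

*Proof.* Let $t_0$ be the first time $i$ is settled, and condition on $\mathcal F_{t_0}$ with $t_0<\infty$. The variable $Y=\exp(d^{3/2}\|\theta_i-q_i(t_0)\|^2/4)$ has mean at most $2^{d/2}$. For $t\ge t_0$, Jensen's inequality gives
$$\mathbb E[Y\mid\mathcal F_t]\ge\exp\big(d^{3/2}\|q_i(t)-q_i(t_0)\|^2/4\big).$$
Apply Markov's and Doob's inequalities at level $e^d$. Except with probability $2e^{-d/2}$, the vector $\theta_i$ and all later $q_i(t)$ are within $2d^{-1/4}$ of $q_i(t_0)$. Since $4d^{-1/4}\le\eta$, a union bound proves (ii). The same argument started from the prior gives $\|q_i(t)\|\le2\sqrt d$. The rest of (i) is $\chi^2$ concentration.

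For (iii), condition on $\theta_i$ and take $Y=\exp(3\sqrt\ell\,\theta_j^\top\theta_i/\|\theta_i\|)$. The same inequalities bound the failure probability of each pair by $2m^{-9/2}$.

For (iv), the matrix Chernoff bound [17] says that $n$ uniform users satisfy $\sum pp^\top\succeq\frac n{2d}I$ except with probability $de^{-n/(8d)}$. So the head is settled. By the $\varepsilon$-net theorem [4, 10], an independent sample of size $O((d/\beta)\log(1/\beta))$ meets all halfspaces of probability at least $\beta\le1/2$, except with probability $e^{-d}$. For unit $p$, the halfspace $\{\theta:\theta^\top p\ge\rho\}$ has probability $(d/H)^{1/2+o(1)}$. Apply the theorem to $N$ disjoint groups of $\lfloor H/N\rfloor$ head items. ∎

By (i), all scores and all functions $g_S$ are $2\sqrt d$-Lipschitz.

Let $K(y)=\#\{i:\|q_i(0)\|^2\ge y\}$, $M=de^\Lambda$ and $\bar n=\lceil\ell^{3/2}\rceil$.

**Lemma A.2.** *There are independent variables $X_i\sim\chi^2_{\min(n_i,\bar n)}$ such that w.h.p., uniformly in $i$,*

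$$a\|q_i(0)\|^2=(1+o(1))X_i\quad\text{if }n_i\le\bar n,\qquad a\|q_i(0)\|^2\ge(1-o(1))X_i\ge\bar n/3\quad\text{otherwise}.$$

*Under (A2), for fixed $\varepsilon<1/(3a)$, w.h.p.*

$$
M/2\le K((2-\varepsilon)\Lambda)\le Me^{3a\varepsilon\Lambda},\qquad Me^{-3a\varepsilon\Lambda}\le K((2+\varepsilon)\Lambda)\le2M. \tag{5}
$$

*Proof.* Given its raters, $q_i(0)$ has law $N(0,I-\Sigma_i(0))$. Hence
$$\|q_i(0)\|^2=\sum_k\frac{\gamma_k}{\gamma_k+\sigma^2}Z_{ik}^2,$$
where $\gamma_1\ge\gamma_2\ge\cdots$ are the eigenvalues of $\sum pp^\top$ and the $Z_{ik}$ are independent standard normals. Let $X_i$ be the sum of the first $\min(n_i,\bar n)$ squares.

W.h.p., the first $\min(n_i,\bar n)$ raters of each item have pairwise inner products at most $3\ell^{-2}$ in absolute value. By Gershgorin's theorem, their Gram matrix has eigenvalues $1+o(1)$. Further raters only increase the $\gamma_k$. Together with $\chi^2$ concentration, this proves the first claim.

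For $y\le3\ell$, it follows that $K(y)$ lies between the counts $K'((1\pm o(1))y)$, where $K'(y)=\#\{i:X_i\ge ay\}$. The variable $K'(y)$ is a sum of independent indicators with mean $(1-o(1))F(y)$.

Every $\chi^2$ density $\phi$ satisfies $\phi(x+z)\ge e^{-z}\phi(x)$ for $x\ge1$ and $z\ge0$. Thus $F(y+z)\ge e^{-az}F(y)$ for $y\ge1$. Now use $F(2\Lambda)=M$, and apply Chebyshev's inequality to $K'$ at $2\Lambda$ and $(2\pm2\varepsilon)\Lambda$. All three means tend to infinity, and (5) follows. ∎

### A.2 Lost Items

**Proposition A.3 (Result 1(a)).** *Under (A2), w.h.p. every item with $\|q_i(0)\|^2<(2-\varepsilon)\Lambda$ is lost.*

*Proof.* We may assume $\varepsilon<1/(3a)$. We run the system without its short items and show that none of them would ever have entered a list.

**Step 1: the restricted system.** Consider the radii $\sqrt{(2-\varepsilon)\Lambda}\,(1+\eta)^k$ for integers $0\le k\le\varepsilon\ell/10$. Their squares are at most $(2-\varepsilon/2)\Lambda$. By (5), between $M/2$ and $m$ launch factors are at least as long as any one of these radii. By pigeonhole, there are consecutive radii $R_0$ and $(1+\eta)R_0$ for which the sets

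$$C=\{i:\|q_i(0)\|\ge R_0\},\qquad T=\{i:\|q_i(0)\|\ge(1+\eta)R_0\}$$

satisfy $|T|\ge M/2$ and $|C|\le e^{20/\varepsilon}|T|$. Choose the first such pair. By Lemma A.2, $T$ contains the head. These events have high probability and depend only on $\mathcal N$, on which we now condition. Put

$$R_1=(1+\tfrac\eta8)R_0,\quad R_2=(1+\tfrac\eta4)R_0,\quad R_3=(1+\tfrac\eta2)R_0,\quad R_4=\sqrt{(2-\varepsilon/4)\Lambda}.$$

All these radii are at most $2\sqrt\ell$, and $R_4\ge(1+\varepsilon/20)R_1$.

The *restricted system* recommends only from $C$. Couple it with the full system so that the two agree until the full system recommends an item outside $C$. The directions $v_j$, $j\notin C$, are independent of the restricted system and of the true factors in $C$. We work in the restricted system, to which Lemma A.1 applies.

Let $S_t$ be its set of settled items. Let $L=|T|/\ell^4$, and let $\tau\in[0,\infty]$ be the first time that $|S_t|>L$.

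Suppose $j\notin C$, and fewer than $N$ items of $C$ score strictly above $q_j(0)^\top p$ at time $t$. Lemma A.1(ii) and (iv) give
$$q_j(0)^\top p\ge g_{S_t}(p)-\eta\ge(1-\eta/\rho)\,g_{S_t}(p).$$
Since $\|q_j(0)\|<R_0$ and $\rho\to\infty$, this implies

$$R_1v_j^\top p>g_{S_t}(p). \tag{6}$$

It therefore suffices to show, for all $j\notin C$, that no arriving user satisfies (6), and that at large times no unit vector does.

Define the exposure of a point $x$ against a set $S$ by
$$w_S(x)=\mu\{p:x^\top p\ge g_S(p)\}.$$
Let $\omega(S)$ be the largest median of $w_S(R_3v)$ for uniform $v$.

**Step 2: some long item keeps its audience.** We claim that w.h.p., for every $t$ and every $S\subseteq C$ that contains the head and has $|S|\le L$, some $i\in T\setminus S$ satisfies

$$\mu\{p:q_i(t)^\top p\ge g_S(p)+3\eta\}\ge\eta^2\omega(S)/8. \tag{7}$$

Fix $S$ and condition on its true factors. We may assume that $g_S\ge\rho$ on the sphere and that $\omega(S)>0$. For $i\in T\setminus S$, let $U_i=\{p:R_3v_i^\top p\ge g_S(p)\}$. The $v_i$ are independent and uniform. So the set $T'$ of those $i$ with $\mu(U_i)\ge\omega(S)$ has size at least $|T|/3$, except with probability $e^{-|T|/50}$. On $U_i$,

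$$q_i(0)^\top p\ge(1+\eta/3)\,g_S(p)\ge g_S(p)+4\eta.$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the true factors of $S$. Set

$$Y=\prod_{i\in T'}\frac1{\mu(U_i)}\int_{U_i}\exp\big(\eta\,(q_i(0)-\theta_i)^\top p\big)\,d\mu(p).$$

The posterior is a product of Gaussians with covariances at most $I$, so $\mathbb E[Y\mid\mathcal G_0]\le e^{\eta^2|T'|/2}$.

Suppose (7) fails at time $t$ for every $i\in T'$. Then the score of each such item has fallen by at least $\eta$ on at least a $1-\eta^2/8$ fraction of $U_i$. Conditional independence and Jensen's inequality give

$$\mathbb E[Y\mid\mathcal G_t]\ge\big((1-\eta^2/8)e^{\eta^2}\big)^{|T'|}\ge e^{3\eta^2|T'|/4}.$$

By Doob's inequality, the probability that this ever happens is at most $e^{-|T|/(12\ell^2)}$. There are at most $(m+1)^L\le e^{2|T|/\ell^3}$ sets $S$, and $|T|\ge\ell^5/2$. A union bound proves the claim.

**Step 3: a budget on learning.** We claim that w.h.p.

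$$\sum_{t<\tau}\omega(S_t)\le m^{b+15}. \tag{8}$$

Fix $t<\tau$. Take the item $i$ given by (7) for $S=S_t$, and call the set in (7) $U$. A user $p'$ within $2/m$ of $U$ has $q_i(t)^\top p'\ge g_{S_t}(p')+2\eta$. At most $N-1$ settled items score this high. Since $i$ is unsettled, this user's list contains an unsettled item.

Let $e_j$ be a top unit eigenvector of $\Sigma_j(t)$. Take independent uniform $p,z$ and put $p'=(p+z/m)/\|p+z/m\|$. Then $p'$ is uniform and lies within $2/m$ of $p$. The density of $e_j^\top z$ is at most $\sqrt d$. So, given $p$, the probability that $|e_j^\top p'|<m^{-4}$ for some $j$ is at most $4\sqrt d/m^2\le1/2$. Hence a set of users of measure at least $\mu(U)/2$ lies within $2/m$ of $U$ and satisfies $|e_j^\top p'|\ge m^{-4}$ for all $j$.

Suppose the first user of period $t$ is in this set. Then the trace of the covariance $\Sigma$ of some unsettled item falls by at least

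$$\frac{\|\Sigma p'\|^2}{\sigma^2+p'^\top\Sigma p'}\ge\frac{d^{-3}m^{-8}}a\ge\frac{m^{-11}}a.$$

The total trace starts at most $m^2$ and never increases. So at most $am^{13}$ periods contain such a drop.

Let $\pi_t$ be the probability of such a drop in period $t$, given $\mathcal F_t$. Then $\mathbb E\sum_t\pi_t\le am^{13}$, and w.h.p. $\sum_t\pi_t\le m^{14}$. We have shown that $\pi_t\ge m^{-b}\eta^2\omega(S_t)/16$ for $t<\tau$. This proves (8).

**Step 4: no short item enters before $\tau$.** We first show that, for every unit $v$ and every $S$ containing the head,

$$w_S(R_1v)\le m^{-\rho/5}\,w_S(R_2v). \tag{9}$$

The two exposures are the standard Gaussian measures of the cones $V_k=\{z:R_kv^\top z\ge g_S(z)\}$, $k=1,2$. At least half the measure of $V_1$ lies in $\{\|z\|\ge\sqrt d/2\}$. For $z$ in this part of $V_1$,

$$R_2v^\top z-g_S(z)\ge\frac{\eta\rho\sqrt d}{18},\qquad v^\top z\ge\frac{\rho\sqrt d}{4\sqrt\ell}.$$

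Translating $z$ by $-\eta v$ lowers the first quantity by at most $3\eta\sqrt d$. Since $\rho\to\infty$, the translate lies in $V_2$. The translation multiplies the Gaussian density by
$$\exp(\eta v^\top z-\eta^2/2)\ge\exp(\rho\ell/4-1),$$
where we used $d\ge\ell^5$. This proves (9).

The set $A_S=\{v':w_S(R_3v')\le\omega(S)\}$ has measure at least $1/2$. The sequence $S_t$ takes at most $m$ values and is independent of the $v_j$ with $j\notin C$. By (3) and a union bound, w.h.p. for all such $j$ and all $t$ there is $v'\in A_{S_t}$ with $R_2\|v_j-v'\|\le\eta$.

If $R_2v_j^\top p\ge g_{S_t}(p)$, then $R_2v'^\top p\ge(1-\eta/\rho)g_{S_t}(p)$, and so $R_3v'^\top p\ge g_{S_t}(p)$. Together with (9), this gives

$$w_{S_t}(R_1v_j)\le m^{-\rho/5}\,\omega(S_t)\qquad\text{for all }j\notin C\text{ and all }t. \tag{10}$$

Given $\mathcal F_t$ and the true factors, some user in period $t$ satisfies (6) for some $j\notin C$ with probability at most $m^{2b+1-\rho/5}\omega(S_t)$. By (8), w.h.p. these conditional probabilities sum over $t<\tau$ to at most $m^{3b+16-\rho/5}\le1/m$.

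Stop the process just before their running sum would exceed $1/m$. In the stopped process, the expected number of periods before $\tau$ in which (6) occurs is at most $1/m$. So w.h.p. no user arriving before $\tau$ satisfies (6).

If $\tau=\infty$, then $S_t$ is eventually constant, and (8) forces $\omega(S_t)=0$ from then on. By (10), the open set defined by (6) then has measure zero, so it is empty. This finishes the case $\tau=\infty$.

**Step 5: no short item is available from $\tau$ on.** The set $S_\tau$ is chosen adaptively, so we first prove a property of $C$ that passes to all its large subsets. Condition also on the lengths $\|\theta_j\|$, and assume they satisfy Lemma A.1(i). For a unit vector $v$, let

$$C_v=\{j\in C:\theta_j^\top v\ge R_4\|\theta_j\|/\sqrt d\}.$$

Each $j\in C$ belongs to $C_v$ independently with probability $\beta=e^{-(1-\varepsilon/8+o(1))\Lambda}$. Put $k=\lfloor\beta L/4\rfloor$. Since $L\ge de^\Lambda/(2\ell^4)$, (4) gives $k\ge d$.

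Call $v$ *regular* if, for every $k$-subset of $C_v$, the average of its true factors has a component orthogonal to $v$ of length at most $\delta=20\sqrt{\log\ell}$.

Fix $v$. By the Chernoff bound, $|C_v|\le2\beta|C|\le\ell^5k$ except with probability $e^{-k}$. Given the numbers $\theta_j^\top v$, the orthogonal components $\theta_j^\perp$ are independent and uniform on spheres of radius at most $2\sqrt d$ in $v^\perp$. They satisfy $\mathbb E\exp(y^\top\theta_j^\perp)\le\exp(4\|y\|^2)$.

The average of a fixed $k$-subset therefore exceeds $\delta/2$ in a fixed unit direction of $v^\perp$ with probability at most $e^{-k\delta^2/64}$. A union bound over subsets and over a $1/2$-net gives

$$\Pr(v\text{ is not regular})\le e^{-k}+5^d(e\ell^5)^ke^{-k\delta^2/64}\le2e^{-d}.$$

By Fubini's theorem and Markov's inequality, w.h.p. the irregular directions have measure at most $1/m$.

Now suppose $\tau<\infty$ and let $S=S_\tau$. For uniform $v$, the count $|S\cap C_v|$ has mean $\beta|S|\ge4k$ and is at most $m$. So it is at least $2k$ on a set of measure at least $2/m$. The set $A$ of regular $v$ with $|S\cap C_v|\ge2k$ thus has measure at least $1/m$.

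Take $v\in A$ and any user $p$. At most $N-1$ members of $S$ have true score above $g_S(p)$. Averaging over $k$ other members of $S\cap C_v$ gives

$$g_S(p)\ge(1-\eta)R_4v^\top p-\delta$$

when $v^\top p\ge0$. The inequality is trivial otherwise.

The set $A$ is independent of the $v_j$ with $j\notin C$. By (3), w.h.p. each of them is within $1/R_4$ of $A$, and so satisfies the same inequality with $\delta+1$ in place of $\delta$. By (4), $\delta+1=o(\rho)$, while $g_S\ge\rho$. Since $R_4\ge(1+\varepsilon/20)R_1$, we obtain $g_S(p)>R_1v_j^\top p$ for all users $p$. Finally, $g_{S_t}\ge g_S$ for $t\ge\tau$, so (6) never holds again. ∎

### A.3 Surviving Items

We return to the full system. Each $q_i(t)$ is an $L^2$-bounded martingale and has a limit $q_i(\infty)$. Call $i$ *learned* if $\Sigma_i(t)\to0$. On this event the conditional variance of $\theta_i$ given all observations is zero, so $q_i(\infty)=\theta_i$ almost surely.

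On the event of Lemma A.1, a learned item eventually ranks first for every user within $1/10$ of $\theta_i/\|\theta_i\|$, by (i) and (iii). So learned items survive.

**Lemma A.4.** *Almost surely, every $q_i(\infty)$ lies in the convex hull of the true factors of the learned items.*

*Proof.* Let $x$ be a vertex of the hull of the limits, and let $J=\{j:q_j(\infty)=x\}$. It suffices to show that some member of $J$ is learned. There is a nonempty open set $U$ of users whose first-ranked item belongs to $J$ at all large times.

If $j$ is not learned, the increasing matrices $\Sigma_j(t)^{-1}$ have bounded least eigenvalue. By compactness, there is a unit vector $e_j$ such that $\sum(e_j^\top p)^2$, taken over all raters of $j$, is finite.

Suppose this holds for all $j\in J$. Choose a nonempty open subset of $U$ on which every $|e_j^\top p|$ is bounded away from zero. Since $f_t\ge m^{-b}$, almost surely users arrive infinitely often in every nonempty open set. Some $j\in J$ is then rated infinitely often from the chosen subset, a contradiction. ∎

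For the next two statements, let $\Lambda'$ be deterministic with $\Lambda'/\log\ell\to\infty$. Let $D$ be a set of items determined by $\mathcal N$, with $|D|\le de^{\Lambda'}$. Put $s=\sqrt{(2+\varepsilon/2)\Lambda'}$. Probabilities are conditional on $\mathcal N$, and the error terms are uniform in $\mathcal N$ and $i$.

**Lemma A.5.** *For each $i$ there is a vector $u$, determined by $v_i$ and the true factors of $D\setminus\{i\}$, with the following property. With probability $1-o(1)$, either some $\|\theta_j\|$ violates Lemma A.1(i), or*

$$\|u\|\le2,\qquad v_i^\top u=1,\qquad\theta_j^\top u\le s+1\quad\text{for all }j\in D\setminus\{i\}. \tag{11}$$

*Proof.* Condition on $v_i$ and on admissible lengths $\|\theta_j\|$ for $j\in D\setminus\{i\}$. Write $\theta_j=x_jv_i+c_jz_j$, where $c_j\ge0$ and $z_j$ is a unit vector orthogonal to $v_i$.

Let $J=\{j:x_j>s\}$. The cap bound gives $\mathbb E|J|\le de^{-\varepsilon\Lambda'/5}$. So, with probability $1-o(1)$, we have $|J|\le d/\ell^5$ and $|x_j|\le3\sqrt\ell$ for all $j$. In that case $\sqrt d/2\le c_j\le2\sqrt d$.

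Given the $x_j$, the $z_j$ are independent and uniform. Set

$$y=6\sqrt{\ell/d}\,\sum_{j\in J}z_j,\qquad u=v_i-y.$$

Then $\mathbb E\|y\|^2\le36\ell^{-4}$, so $\|y\|\le\eta$ with probability $1-o(1)$.

Let $y_j$ be $y$ with its $j$th term removed, if it has one. It is independent of $z_j$, and its length is at most $2\eta$ when $\|y\|\le\eta$. With probability $1-o(1)$, all $j$ satisfy $|z_j^\top y_j|\le3\sqrt{\ell/d}\,\|y_j\|$. Hence

$$\theta_j^\top u\le x_j-3\sqrt\ell\,\mathbf 1_{j\in J}+12/\sqrt\ell\le s+1.\qquad∎$$

**Proposition A.6.** *Let $\mathcal E$ be the event that Lemma A.1(i)–(iii) hold and no item outside $D$ is ever recommended. If $\|q_i(0)\|^2\ge(2+\varepsilon)\Lambda'$, then the probability that $\mathcal E$ occurs and $i$ does not survive is $o(1)$.*

*Proof.* Condition on the training data and on all true factors except $\theta_i$, and suppose (11) holds. Then $q_i(t)^\top u$ is a martingale that starts at $\|q_i(0)\|$ and has variance at most $4$. Since $\|q_i(0)\|-s\to\infty$, Chebyshev's inequality gives $q_i(\infty)^\top u>s+1$ with probability $1-o(1)$.

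On $\mathcal E$, all learned items belong to $D$. If $i$ were not learned, Lemma A.4 and (11) would give $q_i(\infty)^\top u\le s+1$. So $i$ is learned, and it survives. ∎

### A.4 Main Results

**Proof of Result 1.** Part (a) is Proposition A.3.

For (b), take a small $\varepsilon'>0$, and let $D=\{i:\|q_i(0)\|^2\ge(2-\varepsilon')\Lambda\}$ and $\Lambda'=(1+3a\varepsilon')\Lambda$. By (5) and part (a), w.h.p. $|D|\le de^{\Lambda'}$ and $\mathcal E$ occurs. Choose $\varepsilon'$ so that $(2+\varepsilon)\Lambda\ge(2+\varepsilon/2)\Lambda'$. Proposition A.6, with $\varepsilon/2$, applies to each item in (b). Markov's inequality then bounds the fraction that fail.

For (c), apply (a), (b) and (5) with a sufficiently small parameter in place of $\varepsilon$. ∎

**Proof of Result 2.** Apply Lemma A.2 and Chebyshev's inequality for $X_i$. With probability $1-o(1)$, the squared launch length is below $(2-\varepsilon/2)\Lambda$ in the first case and above $(2+\varepsilon/2)\Lambda$ in the second. Now use Proposition A.3 and the per-item bound in the proof of Result 1(b). ∎

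**Proof of Result 3.** Let $D$ be the whole catalog and $\Lambda'=\log(m/d)$. By the first part of Lemma A.2, w.h.p. all but $o(m)$ items have $\|q_i(0)\|^2\ge(2+\varepsilon/2)\Lambda'$. Apply Proposition A.6 and Markov's inequality. None of these steps uses (A2). ∎

**Proof of Result 4.** Fix a small $\varepsilon'>0$. By (5), $K((2-\varepsilon')\Lambda)\ge M/2$, so the index $\lfloor de^{(1-\varepsilon'/2)\Lambda}\rfloor$ passes the test in Algorithm 1. If an index $k>de^{(1+\varepsilon'/2)\Lambda}$ passed, then $K((2+\varepsilon')\Lambda)\ge k>2M$, contrary to (5). Thus $\widehat\Lambda/\Lambda\to1$.

Parts (a) and (c) of Result 1 transfer directly. Part (b) transfers because $\widehat\Lambda$ is determined by $\mathcal N$ and the per-item bound is uniform. ∎

**Proof of Result 5.** Put $\ell'=\log(m/d)$. The hypotheses give $H/d=e^{o(\ell')}$, so $H=o(m)$. For fixed $x>0$, the large deviation formula for $\chi^2$ variables is $\Pr(\chi_n^2\ge2ax\ell')=e^{-(I_c(x)+o(1))\ell'}$. Therefore

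$$F(2x\ell')/d=e^{o(\ell')}+e^{(1-I_c(x)+o(1))\ell'}.$$

This exceeds $e^{x\ell'}$ when $x<\alpha(c)$ and is smaller when $x>\alpha(c)$. So $\Lambda/\ell'\to\alpha(c)$, and Result 1(c) gives the long-run count. Also, $\alpha(c)=1$ exactly when $I_c(1)=0$, that is, when $c\ge2a$.

It remains to check availability at launch. Fix a tail item $i$. Take $u$ from Lemma A.5, with $D$ the head and $\Lambda'=\log(H/d)$. With probability $1-o(1)$, the launch scores at $u$ are as follows.

- Every head item scores at most $s+2$, by (11) and Lemma A.1(ii) and (iv).
- Every other tail item $j$ scores $o(1)$. Indeed, $v_j$ is independent of $u$, so $|v_j^\top u|\le6\ell^{-2}$ for all such $j$, and $\|q_j(0)\|\le\ell$ by Lemma A.2.
- Item $i$ scores $\|q_i(0)\|=(1+o(1))\sqrt{n/a}$. This exceeds $s+2$ because $\Lambda'=o(n)$.

So $i$ ranks first for the user $u/\|u\|$. By Markov's inequality, w.h.p. all but $o(m)$ items are available at launch. ∎
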